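\documentclass[twocolumn, journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{assume}{Assumption}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Am}{\mathcal{A}_m^{(t)}}
\newcommand{\Ao}{\mathcal{A}_o^{(t)}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Federated Learning with Semantic Feature Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedSFR, due to Huh, Kim, and Choi, trains semantic communication modules by combining local stochastic gradient steps, client sampling, compression with error feedback, and a server update. We give a short, self-contained proof of its $\mathcal{O}(1/\sqrt{T})$ non-convex convergence theorem. The server update is counted as the bias of the first local gradient, which otherwise has none, and one completed square then handles compression, client drift, and the server update together. No auxiliary lemma, tuned parameter, or series is needed. We recover the original bound with all of its constants whenever the learning rate decays by a total factor of at most the number of local iterations. Steeper schedules cost one explicit factor, and we show that the bound is false without it. Like the original proof, ours lets unsampled clients keep their error memories. If memories are reset instead, we show that the rate survives when the compensation parameter is below one and can fail when it equals one.
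\end{abstract}

\begin{IEEEkeywords}
Federated learning, semantic communication, error feedback, non-convex optimization, convergence rate.
\end{IEEEkeywords}

\section{Introduction}
Semantic communication systems for images rely on learned encoders and decoders, which must be retrained as their users' data change. Federated learning (FL) \cite{mcmahan} does this without collecting the data, but it places a heavy load on the uplink. In FL with semantic feature reconstruction (FedSFR), proposed by Huh, Kim, and Choi \cite{huh}, clients with good channels send compressed model updates and clients with poor channels send feature vectors. The parameter server (PS) aggregates the updates and then trains briefly on the features.

The main theorem of \cite{huh} bounds the average squared gradient norm over $T$ global iterations by an explicit quantity of order $1/\sqrt{T}$. Its proof occupies three appendices. It splits the descent inequality into three levels of terms, uses three lemmas, tunes two parameters in Young's inequality, and unrolls the error memory into a geometric series.

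Most of this work can be avoided. Each client computes its first gradient at the global model, so that gradient has no drift, and the server update can take the place of the missing drift term. Every local iteration then has the same form in expectation, namely the true gradient plus a small bias, and a single identity treats them all.

Two qualifications are necessary, because the theorem does not hold in the full generality in which it is printed. First, \cite[Appendix A]{huh} replaces the learning rate by its final value in front of a difference of unknown sign. This is justified for constant schedules, but the resulting bound can fail for steep ones. Second, the description of FedSFR resets the error memories of clients that send features, whereas the virtual-sequence identity in that appendix presumes that they are kept. Our main theorem concerns the recursion analyzed there, under every non-increasing schedule. The reset is treated separately.

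\subsection{Related Works}
\subsubsection{Virtual Sequence Approach}
Subtracting the error memory from the model is the standard way to analyze error feedback \cite{stich, karimireddy, framework}, and it descends from perturbed iterate analysis \cite{mania}. It was combined with local iterations in \cite{basu} and with client sampling in \cite{lili}. We use the virtual sequence of \cite{huh}, which also includes the last server update, and we bound its steps and its distance from the model as is done there. Our bound on the memory has the constant of \cite[Lemma 3]{karimireddy}, but we verify it by a direct induction.

\subsubsection{Biased Gradient Approach}
Expanding an inner product into squares is the usual treatment of a biased gradient \cite{ajalloeian}. In \cite{huh}, the expansion compares each local gradient with the gradient at the virtual point. This mixes compression error with drift, so a further lemma must separate them, and the server update needs its own weighted inequality. We compare everything with the gradient at the actual model, so the errors are separate from the start. The ingredients are elementary and familiar, and the simplification lies in their arrangement.

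\subsection{Contributions}
Our results are as follows.
\begin{itemize}
\item We prove the convergence theorem of FedSFR directly from its assumptions. The entire proof is Appendix \ref{apdx:main}. It gives the printed constants for constant schedules, which the argument of \cite{huh} covers, and for all schedules that decay by a factor of at most the number of local iterations.
\item For all remaining schedules, we prove the bound with one extra factor and show that this factor cannot be dropped.
\item We show that the same proof tolerates memory reset when the server update compensates for part of the compression error, and that convergence can fail otherwise.
\end{itemize}

The conference paper \cite{huhconf} states the same bound without proof. Later works add differential privacy \cite{huhdp} and adaptive assignment of client roles \cite{chen}. We know of no proof of the bound other than that of \cite{huh}.

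\section{System Model}\label{sec:model}
The convergence theorem depends only on the update rules, so we omit the channel model and the network architecture.

\subsection{Federated Learning}
Let $\mathcal{A}$ be a set of $K$ clients with objectives $F_k:\mathbb{R}^D\to\mathbb{R}$ and weights $p_k\geq 0$ summing to one, and let $F=\sum_{k\in\mathcal{A}}p_kF_k$. At global iteration $t\in\{0,\dots,T-1\}$, client $k$ starts from $\w_k^{(t,0)}=\w^{(t)}$ and takes $E_c$ steps
\begin{align}\label{eq:local}
\w_k^{(t,e+1)}=\w_k^{(t,e)}-\eta_c^{(t)}\nabla F_k^{(t,e)}(\w_k^{(t,e)}),
\end{align}
where $\nabla F_k^{(t,e)}$ is a mini-batch gradient. Its displacement is $\mathbf{u}_k^{(t)}=\w^{(t)}-\w_k^{(t,E_c)}$. For the analysis, these vectors are defined for all clients, whether or not they transmit.

A set $\Am$ of $K_m$ clients is drawn uniformly, independently of the past and of the steps \eqref{eq:local}. We write $\rho=K/K_m$, so each client is drawn with probability $1/\rho$. A drawn client sends $\bar{\mathbf{g}}_k^{(t)}=\mathsf{Compress}(\mathbf{m}_k^{(t)}+\mathbf{u}_k^{(t)})$. The error memories start from $\mathbf{m}_k^{(0)}=\mathbf{0}$ and obey
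\begin{align}\label{eq:memory}
\mathbf{m}_k^{(t+1)}=
\begin{cases}
\mathbf{m}_k^{(t)}+\mathbf{u}_k^{(t)}-\bar{\mathbf{g}}_k^{(t)}, & k\in\Am,\\
\mathbf{m}_k^{(t)}, & k\notin\Am.
\end{cases}
\end{align}
Their average is $\mathbf{a}^{(t)}=\sum_{k\in\mathcal{A}}p_k\mathbf{m}_k^{(t)}$.

\subsection{Feature Reconstruction at the Server}
A set $\Ao$ of $K_o$ other clients sends feature vectors. After aggregation, the PS takes $E_s$ stochastic gradient steps on a feature reconstruction loss. Their total is
\begin{align*}
\mathbf{b}^{(t+1)}=\eta_s^{(t)}\sum_{e=0}^{E_s-1}\nabla F_s^{(t+\frac12,e)}(\w_s^{(t+\frac12,e)}),
\end{align*}
where $\w_s^{(t+\frac12,e)}$ are the server iterates, and we set $\mathbf{b}^{(0)}=\mathbf{0}$. The next global model is
\begin{align}\label{eq:global}
\w^{(t+1)}=\w^{(t)}-\rho\sum_{k\in\Am}p_k\bar{\mathbf{g}}_k^{(t)}-\mathbf{b}^{(t+1)}.
\end{align}

\section{Convergence Analysis}\label{sec:analysis}
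As in \cite[Proposition 1]{huh}, let the compensation parameter $\varepsilon\in(0,2]$ be any number such that, for all $t$,
\begin{align}\label{eq:eps}
\|\mathbf{a}^{(t)}-\mathbf{b}^{(t)}\|_2^2\leq\varepsilon\big(\|\mathbf{a}^{(t)}\|_2^2+\|\mathbf{b}^{(t)}\|_2^2\big).
\end{align}
The value $\varepsilon=2$ is always admissible. The following assumptions are those of \cite{huh}, where the last one appears in Appendix C. Each expectation in them is conditional on everything generated before the random draw in question.

\begin{assume}\label{as:smooth}
Every $\nabla F_k$ is $\beta_c$-Lipschitz, and $F\geq F(\w^*)$.
\end{assume}

\begin{assume}\label{as:unbiased}
For all $\w$, $\E[\nabla F_k^{(t,e)}(\w)]=\nabla F_k(\w)$.
\end{assume}

\begin{assume}\label{as:bounded}
For all $\w$, $\E[\|\nabla F_k^{(t,e)}(\w)\|_2^2]\leq G_k^2$ and $\E[\|\nabla F_s^{(t+\frac12,e)}(\w)\|_2^2]\leq G_s^2$. We write $G=\max_kG_k$.
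\end{assume}

\begin{assume}\label{as:compress}
For some $\nu\in(0,1]$ and all $\mathbf{x}$, $\E[\|\mathbf{x}-\mathsf{Compress}(\mathbf{x})\|_2^2]\leq(1-\nu)\|\mathbf{x}\|_2^2$.
\end{assume}

The initial gap, assumed finite, and the quantity to be bounded are
\begin{align*}
\Delta&=\E[F(\w^{(0)})]-F(\w^*),\\
\Gamma_T&=\E\left[\frac1T\sum_{t=0}^{T-1}\|\nabla F(\w^{(t)})\|_2^2\right].
\end{align*}

\begin{thm}\label{thm:main}
Let $\eta_c^{(t)}=\alpha(t)/\sqrt{T}$ and $\eta_s^{(t)}=\alpha(t)/T^{\frac34}$ with $\alpha$ positive and non-increasing, and put $\lambda=\alpha(0)/(E_c\alpha(T))$. If \eqref{eq:eps} and \emph{\textbf{Assumptions \ref{as:smooth}--\ref{as:compress}}} hold, then the recursion \eqref{eq:local}--\eqref{eq:global} satisfies, for every $T\geq1$,
\begin{align*}
\Gamma_T&\leq\max\{1,\lambda\}\,\mathcal{B}_T,\\
\mathcal{B}_T&=\frac{1}{\sqrt{T}}\left(\frac{2\Delta}{\alpha(T)}+\mathrm{A}+\frac{\mathrm{B}}{\sqrt{T}}+\frac{\mathrm{C}}{T}\right),
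\end{align*}
where
\begin{align*}
\mathrm{A}&=2\alpha(0)\beta_c\rho E_c^2G^2+\frac{\alpha(0)^2}{\alpha(T)^2}\frac{E_s^2}{E_c}G_s^2,\\
\mathrm{B}&=\alpha(0)^2\beta_c^2\left\{\big((\rho-1)^2+\varepsilon\big)\frac{16(1-\nu)}{\nu^2}+\frac23\right\}E_c^3G^2\\
&\quad+2\frac{\alpha(0)^2}{\alpha(T)}\beta_cE_s^2G_s^2,\\
\mathrm{C}&=4\alpha(0)^2\varepsilon\beta_c^2E_cE_s^2G_s^2.
\end{align*}
In particular, $\Gamma_T=\mathcal{O}(1/\sqrt{T})$ whenever $\alpha$ stays between two positive constants.
\begin{IEEEproof}
The proof is given in \emph{Appendix \ref{apdx:main}}.
\end{IEEEproof}
\end{thm}

The quantity $\mathcal{B}_T$ is exactly the right-hand side of \cite[Theorem 1]{huh}, so that inequality holds as printed when $\alpha(0)\leq E_c\alpha(T)$. This includes the decay schedule in the experiments of \cite{huh}, where $\alpha(0)/\alpha(T)\leq0.9^{-10}<3$ and $E_c=150$. The proof in fact gives the sharper bound \eqref{eq:sharp}. For a constant schedule, it improves every term of $\mathcal{B}_T$ by a factor of at least $E_c$, except the second term of $\mathrm{A}$, which is unchanged.

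\section{Necessity of the Qualifications}\label{sec:necessity}
This section justifies the two qualifications made in the introduction. It is not used in the proof of \textbf{Theorem \ref{thm:main}}.

\textbf{Learning Rates.}\quad The inequality $\Gamma_T\leq\mathcal{B}_T$ can fail for steep schedules, even with one client, no compression, and no server update. For $E_c=1$, the factor $\lambda$ is optimal up to an absolute constant.

\begin{prop}\label{pro:schedule}
Fix $\kappa\geq4$. For every sufficiently large multiple $T$ of $3$, there is an instance of \emph{\textbf{Theorem \ref{thm:main}}} with $K=E_c=\beta_c=\nu=1$, $G^2=11$, $\Delta=G_s=0$, $\alpha(0)=1$, and $\lambda=\kappa$, for which $\Gamma_T\geq\lambda\mathcal{B}_T/3400$.
\begin{IEEEproof}
The construction is given in \emph{Appendix \ref{apdx:schedule}}.
\end{IEEEproof}
\end{prop}

The example borrows a device of Drori and Shamir \cite{drori}, in which coordinate noise lifts the iterate to higher stationary points. The smaller steps that follow then spend a long time descending. A different problem with decreasing schedules in an error-feedback analysis was found in \cite{phuong}.

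\textbf{Memory Reset.}\quad In \cite[Section III-A]{huh}, each client in $\Ao$ sets $\mathbf{m}_k^{(t+1)}=\mathbf{0}$. This discards gradient information, and the value $\varepsilon=1$ is the threshold at which the guarantee is lost.

\begin{prop}\label{pro:reset}
Add this reset to the setting of \emph{\textbf{Theorem \ref{thm:main}}}, with the disjoint pair $(\Am,\Ao)$ drawn uniformly and independently of the past and of the steps \eqref{eq:local}.
\begin{enumerate}
\item If $\varepsilon<1$ is fixed and $\alpha$ stays between two positive constants, then $\Gamma_T=\mathcal{O}(1/\sqrt{T})$.
\item There is a fixed instance with $\varepsilon=1$, $\alpha\equiv1$, and top-$1$ sparsification for which $\liminf_{T\to\infty}\Gamma_T>0$.
\end{enumerate}
\begin{IEEEproof}
Both parts are proved in \emph{Appendix \ref{apdx:reset}}.
\end{IEEEproof}
\end{prop}

The first part concerns the rate, with constants other than those of $\mathcal{B}_T$. The second is in the spirit of the three-client example of \cite{beznosikov} for top-$1$ sparsification without error feedback.

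\section{Conclusion}
The convergence theorem of FedSFR follows from elementary norm bounds and one completed square, once the server update is viewed as the bias of the first local gradient. The original constants hold for all schedules that decay by a factor of at most $E_c$. Steeper schedules and memory reset each require a change to the statement, and the same short argument gives a valid version in both cases.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{apdx:main}
For random vectors, write $\langle\mathbf{x},\mathbf{y}\rangle=\E[\mathbf{x}^\mathsf{T}\mathbf{y}]$ and $\|\mathbf{x}\|=\langle\mathbf{x},\mathbf{x}\rangle^{1/2}$. Let $\eta_t=\eta_c^{(t)}$ and
\begin{align*}
R_c=\eta_0E_cG,\quad R_s=\eta_s^{(0)}E_sG_s,\quad R_m=\frac{2\sqrt{1-\nu}}{\nu}R_c.
\end{align*}

\textbf{Norm Bounds.}\quad By \textbf{Assumption \ref{as:bounded}} and the triangle inequality,
\begin{align}\label{eq:norms}
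\|\w_k^{(t,e)}-\w^{(t)}\|\leq eR_c/E_c,\qquad\|\mathbf{b}^{(t)}\|\leq R_s.
\end{align}
In particular, $\|\mathbf{u}_k^{(t)}\|\leq R_c$. Next, $\|\mathbf{m}_k^{(t)}\|\leq R_m$ by induction on $t$. Indeed, the event $k\in\Am$ is independent of $(\mathbf{m}_k^{(t)},\mathbf{u}_k^{(t)})$. Off this event the memory is unchanged. Conditionally on it, \textbf{Assumption \ref{as:compress}} bounds the new norm by $\sqrt{1-\nu}\,(R_m+R_c)\leq R_m$, since $2\sqrt{1-\nu}\leq2-\nu$. Hence $\|\mathbf{a}^{(t)}\|\leq R_m$.

\textbf{Virtual Sequence.}\quad Put $\tilde{\w}^{(t)}=\w^{(t)}-\rho\mathbf{a}^{(t)}+\mathbf{b}^{(t)}$ and $\mathbf{u}^{(t)}=\rho\sum_{k\in\Am}p_k\mathbf{u}_k^{(t)}$. By \eqref{eq:memory} and \eqref{eq:global},
\begin{align*}
\tilde{\w}^{(t+1)}=\tilde{\w}^{(t)}-\mathbf{u}^{(t)}-\mathbf{b}^{(t)},\qquad\tilde{\w}^{(0)}=\w^{(0)}.
\end{align*}
As $\w^{(t)}-\tilde{\w}^{(t)}=(\rho-1)\mathbf{a}^{(t)}+(\mathbf{a}^{(t)}-\mathbf{b}^{(t)})$, \eqref{eq:eps} gives
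\begin{align*}
\|\w^{(t)}-\tilde{\w}^{(t)}\|^2\leq\delta^2:=2(\rho-1)^2R_m^2+2\varepsilon(R_m^2+R_s^2).
\end{align*}
By the Cauchy--Schwarz inequality, $\|\mathbf{u}^{(t)}\|^2\leq\rho^2\,\E[\sum_{k\in\Am}p_k\|\mathbf{u}_k^{(t)}\|_2^2]\leq\rho R_c^2$. So, with $f_t=\E[F(\tilde{\w}^{(t)})]$ and $\mathbf{y}=\nabla F(\tilde{\w}^{(t)})$, smoothness yields
\begin{align}\label{eq:descent}
2\langle\mathbf{y},\mathbf{u}^{(t)}+\mathbf{b}^{(t)}\rangle\leq2(f_t-f_{t+1})+2\beta_c(\rho R_c^2+R_s^2).
\end{align}

\textbf{One Square.}\quad Let $\mathbf{x}=\nabla F(\w^{(t)})$, and define the biases
\begin{align*}
\mathbf{r}_0=\frac{\mathbf{b}^{(t)}}{\eta_t},\qquad\mathbf{r}_e=\sum_{k\in\mathcal{A}}p_k\nabla F_k(\w_k^{(t,e)})-\mathbf{x}\quad(e\geq1).
\end{align*}
The vector $\mathbf{y}$ is determined before iteration $t$, and $\w_k^{(t,0)}=\w^{(t)}$. Uniform sampling and \textbf{Assumption \ref{as:unbiased}} therefore show that the left side of \eqref{eq:descent} equals $\eta_t\sum_{e=0}^{E_c-1}2\langle\mathbf{y},\mathbf{x}+\mathbf{r}_e\rangle$. In each summand, use the identity
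\begin{align*}
2\langle\mathbf{y},\mathbf{x}+\mathbf{r}_e\rangle=\|\mathbf{x}\|^2-\|\mathbf{x}-\mathbf{y}\|^2-\|\mathbf{r}_e\|^2+\|\mathbf{y}+\mathbf{r}_e\|^2
\end{align*}
and drop the last square. By smoothness and \eqref{eq:norms}, we have $\|\mathbf{x}-\mathbf{y}\|\leq\beta_c\delta$, $\|\mathbf{r}_0\|\leq R_s/\eta_t$, and $\|\mathbf{r}_e\|\leq\beta_ceR_c/E_c$ for $e\geq1$. Since $\sum_{e<E_c}e^2\leq E_c^3/3$,
\begin{align}\label{eq:step}
\eta_tE_c\|\mathbf{x}\|^2&\leq2(f_t-f_{t+1})+2\beta_c(\rho R_c^2+R_s^2)\nonumber\\
&\quad+R_s^2/\eta_t+\eta_tE_c\beta_c^2(\delta^2+R_c^2/3).
\end{align}

\textbf{Summation.}\quad Insert $\eta_T\leq\eta_t\leq\eta_0$ in \eqref{eq:step}, sum over $t$, use $f_0-f_T\leq\Delta$, and divide by $T\eta_TE_c$:
\begin{align}\label{eq:sharp}
\Gamma_T&\leq\frac{1}{E_c}\left(\frac{2\Delta}{\eta_TT}+\frac{2\beta_cR_s^2}{\eta_T}\right)+\frac{R_s^2}{E_c\eta_T^2}\nonumber\\
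&\quad+\lambda\left(\frac{2\beta_c\rho R_c^2}{\eta_0}+E_c\beta_c^2\Big(\delta^2+\frac{R_c^2}{3}\Big)\right).
\end{align}
In the same notation, the definition of $\mathcal{B}_T$ reads
\begin{align*}
\mathcal{B}_T&=\left(\frac{2\Delta}{\eta_TT}+\frac{2\beta_cR_s^2}{\eta_T}\right)+\frac{R_s^2}{E_c\eta_T^2}\\
&\quad+\left(\frac{2\beta_c\rho R_c^2}{\eta_0}+2E_c\beta_c^2\Big(\delta^2+\frac{R_c^2}{3}\Big)\right).
\end{align*}
Thus $\Gamma_T\leq\max\{1,\lambda\}\mathcal{B}_T$, term by term.\hfill$\blacksquare$

\section{Proof of Proposition \ref{pro:schedule}}\label{apdx:schedule}
Let $T=3n$, $D=n$, $\w^{(0)}=\mathbf{0}$, and
\begin{align*}
F(\w)=\frac1T\sum_{i=1}^n\big(1-\cos(\sqrt{T}w_i)\big).
\end{align*}
Take $\alpha(t)=1$ for $t<n$ and $\alpha(t)=1/\kappa$ afterwards. The stochastic gradient is $\nabla F(\w)+\boldsymbol{\xi}$, where $\boldsymbol{\xi}$ has a single nonzero entry $\pm\pi$, with position and sign drawn uniformly and afresh at each iteration. Its second moment is at most $1/3+\pi^2<11$. The stated parameters are therefore valid, and $\mathcal{B}_T=(22+o(1))/\sqrt{T}$.

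The scaled coordinate $z_i=\sqrt{T}w_i$ evolves by
\begin{align*}
z_i\leftarrow z_i-\alpha(t)\big(T^{-1/2}\sin z_i+\xi_i\big).
\end{align*}
Consider the event that the noise hits coordinate $i$ exactly once in each of the first two blocks of $n$ iterations, and never in the third. Its probability is $(1-1/n)^{3n-2}\to\exp(-3)$. On this event, the first hit moves $z_i$ from $0$ to $\pm\pi$, where it rests. The second puts it at distance $v=\pi/\kappa\leq\pi/4$ from that point. From then on, $v\leftarrow v+h\sin v$ with $h=1/(\kappa\sqrt{T})$.

While $v\leq\pi/2$, its increments lie in $[h\sin(\pi/\kappa),h]$. So $v$ passes $\pi/2$ within $\mathcal{O}(\sqrt{T})$ iterations, which is fewer than $n$ for large $T$. On the way, it spends at least $\lfloor\pi/(4h)\rfloor$ iterations in $[\pi/4,\pi/2]$, where $(\partial_iF)^2\geq1/(2T)$. Summing over $i$,
\begin{align*}
\Gamma_T\geq(1-o(1))\frac{n\exp(-3)}{T}\cdot\frac{\pi}{4h}\cdot\frac{1}{2T}.
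\end{align*}
Hence $\liminf\Gamma_T/\mathcal{B}_T\geq\pi\exp(-3)\kappa/528>\kappa/3400$.\hfill$\blacksquare$

\section{Proof of Proposition \ref{pro:reset}}\label{apdx:reset}
\textbf{Part 1.}\quad We follow Appendix \ref{apdx:main}. The reset preserves $\|\mathbf{m}_k^{(t)}\|\leq R_m$. The virtual step becomes $\mathbf{u}^{(t)}+\mathbf{b}^{(t)}-\mathbf{d}^{(t)}$, where $\mathbf{d}^{(t)}=\rho\sum_{k\in\Ao}p_k\mathbf{m}_k^{(t)}$ satisfies
\begin{align*}
\|\mathbf{d}^{(t)}\|\leq\rho R_m,\qquad\langle\mathbf{y},\mathbf{d}^{(t)}\rangle=\frac{K_o}{K_m}\langle\mathbf{y},\mathbf{a}^{(t)}\rangle.
\end{align*}
Accordingly, take $\mathbf{r}_0=(\mathbf{b}^{(t)}-\frac{K_o}{K_m}\mathbf{a}^{(t)})/\eta_t$. Expanding \eqref{eq:eps} gives $(1-\varepsilon)\|\mathbf{a}^{(t)}\|^2\leq2\langle\mathbf{a}^{(t)},\mathbf{b}^{(t)}\rangle$, so $\|\mathbf{a}^{(t)}\|\leq2R_s/(1-\varepsilon)$. Thus \eqref{eq:step} holds with the second and third terms on its right side replaced by
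\begin{align*}
3\beta_c(\rho R_c^2+R_s^2+\rho^2R_m^2)+\left(1+\frac{2K_o}{K_m(1-\varepsilon)}\right)^2\frac{R_s^2}{\eta_t}.
\end{align*}
This expression and the last term of \eqref{eq:step} are $\mathcal{O}(1/T)$, because $R_c,R_m=\mathcal{O}(T^{-1/2})$ and $R_s=\mathcal{O}(T^{-3/4})$. Summing as before gives $\Gamma_T=\mathcal{O}(1/\sqrt{T})$.

\textbf{Part 2.}\quad Let $D=2$, $K=3$, $K_m=E_c=1$, $K_o=2$, $p_k=1/3$, $\w^{(0)}=\mathbf{0}$, and $\eta=1/\sqrt{T}$. Use no server update and the exact gradients of $F_k(\w)=\mathbf{c}_k^\mathsf{T}\w+\sin w_2$, where
\begin{align*}
\mathbf{c}_1=(0,16),\quad\mathbf{c}_2=(10,-8),\quad\mathbf{c}_3=(-10,-8).
\end{align*}
The compressor keeps one entry of largest magnitude. Then $F=\sin w_2$, and the assumptions hold with $\beta_c=\varepsilon=1$, $G=17$, $G_s=0$, and $\nu=1/2$.

Client $1$ always sends its whole update. For clients $2$ and $3$, the second entry of the gradient lies in $[-9,-7]$, so the second entry of the memory is never positive. For each $t$, with probability at least $2\cdot\frac13\cdot(\frac23)^2=\frac{8}{27}$, one of these two clients is drawn at iteration $t$ but at no adjacent iteration. It then starts with an empty memory and sends its first entry, while its second entry, which is at most $-7\eta$, is never sent.

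Since $\rho p_k=1$, the final model $\w^{(T)}$ equals the sum of all discarded or remaining memories minus the sum of the drawn displacements. The second entry of each drawn displacement has mean $\eta\E[\cos w_2^{(t)}]\geq-\eta$. Hence
\begin{align*}
\E[w_2^{(T)}]\leq\eta T\left(1-\frac{56}{27}\right)\leq-\sqrt{T}.
\end{align*}

Here the memory bound of Appendix \ref{apdx:main} holds on every sample path, so each step has length at most $R_m+R_c\leq2R_c/\nu=68\eta$. The second coordinate crosses at least $|w_2^{(T)}|/\pi-2$ of the intervals $[j\pi-\frac{\pi}{4},j\pi+\frac{\pi}{4}]$, $j\in\mathbb{Z}$. It spends at least $\lfloor\pi/(136\eta)\rfloor$ iterations in each, and there $\|\nabla F\|_2^2\geq1/2$. Therefore
\begin{align*}
\Gamma_T\geq\frac{1}{2T}\left(\frac{\sqrt{T}}{\pi}-2\right)\left\lfloor\frac{\pi\sqrt{T}}{136}\right\rfloor,
\end{align*}
and the right side tends to $1/272$.\hfill$\blacksquare$

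\end{document}
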